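# Online Learning with a Biased Sampler in Adversarial Lipschitz Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential weights on a $d$-dimensional domain has regret $\tilde O(\sqrt{dT})$ against Lipschitz rewards, provided its Gibbs distributions can be sampled. With a sampler of total variation error $\delta$, the standard guarantee degrades by $\delta T$. We determine the true price of this error. For learners making polynomially many queries, the minimax regret is $d^{1-\gamma_\delta}T^{\gamma_\delta}$ up to logarithmic factors, where

$$\gamma_\delta=\max\Big\{\frac12,\ \frac12+\frac1\pi\arctan\Big(\frac1\pi\ln\frac{\delta}{1-\delta}\Big)\Big\}.$$

Thus any error up to $1/2$ is essentially free, this threshold is sharp, and every error below $1$ permits sublinear regret. The algorithm draws polylogarithmically many particles per round, from distributions that discount past rewards by a power of their age. Both bounds follow from one Carleman-type inequality.

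## Introduction

A learner and an opponent play $T\ge3$ rounds. In round $t$ the learner picks $\theta_t\in\Theta\subset\mathbb R^d$ and earns $f_t(\theta_t)$, where $f_t:\Theta\to[0,1]$ is $\lambda$-Lipschitz. Afterwards it may evaluate $f_t$ anywhere. With $F_t=\sum_{s\le t}f_s$, the **regret** is

$$R_T=\sup_{\theta\in\Theta}F_T(\theta)-\sum_{t=1}^Tf_t(\theta_t).$$

The rewards are fixed before play, except in Remark 2, which treats adaptive opponents.

The ALF algorithm of Maillard and Munos [1] draws $\theta_t$ from a density proportional to $e^{\eta F_{t-1}}$. For non-concave rewards this is done approximately, by Markov chains or particle methods. We ask how accurate the sampler has to be.

**Previous results.** ALF has regret $O(\sqrt{dT\ln(d\lambda T)})$ under exact sampling [1]; see also [2]. The analysis in [1] charges for the sampling bias in every round. An error $\delta$ then costs up to $\delta T$, so the rate is preserved only when $\delta$ is of order $\sqrt{d/T}$, ignoring logarithms. Random walks can provide high accuracy for log-concave targets [3]. Constant inference error has been studied in stochastic bandits with few arms, where it can make Thompson sampling incur linear regret [4], and where remedies exist [4, 5]. We know of no comparable guarantee for adversarial rewards on large action spaces.

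Another line of work replaces sampling by optimization. With $n$ experts, even an exact optimizer of weighted sums of rewards leaves a running time of $\tilde\Omega(\sqrt n)$ [6]. If the optimizer also accepts linear perturbations, regret of order $\sqrt T$ is attainable, with polynomial dependence on $\lambda$ [7, 8]. Our targets are built from the rewards alone, as in [1, 6]. Pools of retained experts, which we also use, have served to save memory [9] and to limit the number of distinct experts played [10].

**Motivations.** A sampler for a multimodal distribution typically fails by missing some modes. Reweighting its output cannot restore them, and they may be the very modes that earn the next rewards. We want a learner that tolerates such failures in every round.

**What we do.** Section 1 presents an algorithm with regret $\tilde O(d^{1-\gamma_\delta}T^{\gamma_\delta})$ (Theorem 1) and a matching lower bound (Theorem 2). Some values of the exponent are:

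| sampling error $\delta$ | $\le0.5$ | $0.75$ | $0.9$ | $0.99$ |
|---|---|---|---|---|
| exponent $\gamma_\delta$ | $0.5$ | $0.607$ | $0.694$ | $0.809$ |

Theorem 2 also shows that a learner which requests only ALF's distributions, at any temperatures, does suffer regret of order $\delta T$. The targets themselves must therefore change. Section 2 gives applications, and the proofs are in the appendices.

## 1 Adversarial learning with a biased sampler

Let $\mu$ be a probability measure on $\Theta$.

**Assumption A1.** Every ball of radius $1/(\lambda T)$ centred in $\Theta$ has $\mu$-measure at least $e^{-H}$.

For the uniform measure on a convex body of diameter at most one, with $\lambda\ge1$, shrinking the body towards any of its points gives $H=d\ln(\lambda T)$.

**Definition 1.** After round $t$, the learner may submit a *request* $h=(h_1,\dots,h_t)\in\mathbb R^t$. Its *target* is the probability measure

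$$\pi_h(d\theta)\propto\exp\Big(\sum_{s\le t}h_sf_s(\theta)\Big)\mu(d\theta).$$

A *$\delta$-sampler* answers each call with a fresh draw from a law $q_h$ such that $|q_h(A)-\pi_h(A)|\le\delta$ for every measurable set $A$.

The law $q_h$ is unknown to the learner. It may depend on all the rewards, including future ones.

### 1.1 The FALF algorithm

For $0<\nu<1$, define the fractional weights

$$a^\nu_0=1,\qquad a_j^\nu=\prod_{i=1}^j\frac{i-1+\nu}{i}\quad(j\ge1),\qquad a_j^\nu=0\quad(j<0).$$

They lie in $[0,1]$ and decay like $j^{\nu-1}$. Put

$$b=\ln\frac\delta{1-\delta},\qquad G(x)=\frac12+\frac1\pi\arctan\frac x\pi .$$

The function $G$ is increasing and $\pi^{-2}$-Lipschitz, and $-\pi\cot(\pi G(x))=x$. We have $\gamma_\delta=\max\{1/2,G(b)\}$.

Given $\delta\in(0,1)$ and a slack $\varepsilon\in(0,1/2]$, set

$$\gamma=\max\{\tfrac12,G(b+5\varepsilon)\},\quad \nu=1-\gamma,\quad M=(\nu\varepsilon)^{-1/\nu},\quad \zeta=\frac{\varepsilon\delta(1-\delta)}2,\quad \xi=\frac{\zeta^2}{M\ln(eT)}.$$

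For a number of particles $N\ge3\xi^{-1}\ln T$, set

$$\Lambda=\ln(NT^2),\qquad c=\frac\varepsilon{6\Lambda},\qquad L=\Big\lceil\frac{T\Lambda}{H+\Lambda}\Big\rceil,\qquad\eta=\frac c{(eL)^\gamma}.$$

Figure 1 describes Fractional ALF (FALF). Steps (2) and (3) are a standard aggregation rule, namely the Prod update [11] with time-selection functions [12]. The new ingredient is the target in step (1).

> Split the rounds into blocks of length $L$, the last possibly shorter. At the start of a block, discard all tickets. Let $\rho\propto e^{\eta F}\mu$, where $F$ is the total reward of the earlier blocks. Renumber the rounds of the block as $1,\dots,\ell$.
>
> **For** $u=1,\dots,\ell$:
>
> (1) With $s=u-1$, call the sampler $N$ times on the target
> $$p_s(d\theta)\propto\exp\Big(c\sum_{v=1}^sa^\nu_{s-v}f_v(\theta)\Big)\rho(d\theta).$$
> For each returned particle $\theta$ and each deadline $t\in\{u,\dots,\ell\}$, create a *ticket* $(\theta,t)$ of weight $1$.
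>
> (2) Among the tickets with $t\ge u$, draw one with probability proportional to $a^\nu_{t-u}$ times its weight, and play its particle.
>
> (3) Let $\bar f_u$ be the mean of $f_u$ under this draw. Multiply the weight of each such ticket $(\theta,t)$ by $1+\frac12a^\nu_{t-u}(f_u(\theta)-\bar f_u)$.

**Fig. 1.** The FALF algorithm.

**Theorem 1 (FALF algorithm).** *Under Assumption A1, with any $\delta$-sampler,*

$$\mathbb ER_T\le\frac{66}\varepsilon\,\Lambda^{1+\gamma}(H+\Lambda)^{1-\gamma}\,T^\gamma+2.\tag{1}$$

*In particular:*

*(i) If $\delta<1/2$, then $O_\delta(\ln^2T)$ calls per round give*
$$\mathbb ER_T=O_\delta\big(\sqrt{(H+\ln T)\,T}\,\ln^{3/2}T\big).$$

*(ii) If $1/2\le\delta<1$, then $(\ln T)^{O_\delta(1)}$ calls per round give*
$$\mathbb ER_T=O_\delta\big((H+\ln T)^{1-\gamma_\delta}\,T^{\gamma_\delta}\ln^3T\big).$$

The proof is in Appendix A. Its idea is as follows. Once a region is represented among the particles, it stops gaining on the learner, and its weight begins to decay. With the kernel $a^{1/2}$, its weight summed over the decay is essentially at most its weight summed over the preceding rise. Yet when $\delta<1/2$, more than half of the weight is represented at every time. These two facts are compatible only if the total weight stays small.

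**Remark 1.** The requests have nonnegative coefficients, which can be computed before play. In case (i) they sum to $O(\sqrt{(H+\Lambda)T})$, so the targets are essentially no colder than those of ALF. No density or normalizing constant is ever computed.

**Remark 2.** Suppose the opponent chooses $f_t$ after seeing $\theta_1,\dots,\theta_{t-1}$, and $q_h$ is determined by the request and its target. Then (1) still holds if $(N-T)\xi\ge T\ln(NT)+3\ln T$. So $\tilde O(T)$ calls per round give the same rates against adaptive opponents.

### 1.2 Lower bounds

A learner has *budget* $Q$ if it accesses the rewards only through point evaluations and sampler calls, and makes at most $Q$ evaluations, calls and plays in total. It may play any point of $\Theta$ and choose real coefficients adaptively. FALF has budget $3NT^2$.

**Theorem 2.** *Let $\Theta=[0,1]^d$, with the sup norm and the Lebesgue measure. Let $Q\ge T$, and suppose $d\ge d_0:=9+\lceil3\log_2Q\rceil$. Put $D=\min\{T,\lfloor d/d_0\rfloor\}$. For every learner with budget $Q$, and in each case below, there are $1$-Lipschitz rewards and a $\delta$-sampler such that:*

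*(i) for any $\delta\in[0,1)$, $\ \mathbb ER_T\ge\frac14\sqrt{\min\{d,T\}\,T}$;*

*(ii) for $1/2\le\delta<1$, $\ \mathbb ER_T\ge\frac1{13}D^{1-\gamma_\delta}T^{\gamma_\delta}$;*

*(iii) for $1/T\le\delta<1$, if all requests satisfy $h_1=\dots=h_t\ge0$, then $\mathbb ER_T\ge\delta T/5$.*

Part (i) is classical. The proof is in Appendix B. The two theorems together give the announced rate.

**Corollary 1.** *Fix $\delta\in[0,1)$ and $k\ge3$, and let $Q=T^k$. For large $T$, $\lambda\ge1$ and $d_0\le d\le T$, the minimax expected regret on $[0,1]^d$ with budget $Q$ and a $\delta$-sampler is $d^{1-\gamma_\delta}T^{\gamma_\delta}$, up to factors polylogarithmic in $\lambda T$.*

## 2 Applications to learning problems

### 2.1 Online regression and classification

Let $g_\theta$ be a predictor, such as a neural network, whose parameters range over a convex body rescaled to diameter one. Suppose its loss on each example lies in $[0,1]$ and is $\lambda$-Lipschitz in $\theta$, with $\lambda\ge1$. Take $f_t$ to be one minus the loss on the $t$-th example. The targets of FALF are then Gibbs posteriors for a weighted training set.

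Suppose a routine samples these posteriors with error $0.49$, for instance by omitting modes that carry almost half the mass. Theorem 1 turns it into an online learner with expected excess loss

$$O\big(\sqrt{dT\ln(\lambda T)}\,\ln^{3/2}T\big).$$

This is within a factor $O(\ln^{3/2}T)$ of ALF's guarantee under exact sampling. For stochastic classifiers, the choice $f_t(\theta)=g_\theta(y_t|x_t)$ gives the same bound on the excess number of mistakes.

### 2.2 Finitely many experts

For the uniform measure on $n$ experts, Assumption A1 holds with $H=\ln n$. For every fixed $\delta<1$, FALF therefore reaches any fixed average regret with $\operatorname{poly}(\ln n)$ queries and arithmetic operations. A sampler that overlaps its targets on one percent of their mass is thus exponentially more useful here than the exact optimizer of [6].

## 3 Conclusion

The linear cost of sampling bias comes from the choice of ALF's targets. With power-law discounting and retained particles, the optimal rate survives up to error $1/2$. Beyond that point, the exponent is exactly $\gamma_\delta$.

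The lower bounds concern black-box access to targets formed from the rewards. They do not restrict learners that exploit additional structure. The optimal rate under bandit feedback is left open.

## A Proof of Theorem 1 (FALF algorithm)

Since $\sum_ja_j^\nu z^j=(1-z)^{-\nu}$, we have

$$\sum_{j=0}^na^\nu_ja^{1-\nu}_{n-j}=1,\qquad L^\nu\le\sum_{j<L}a_j^\nu=\prod_{i=1}^{L-1}\Big(1+\frac\nu i\Big)\le(eL)^\nu.\tag{2}$$

For $\nu\le1/2$ we also have $(a_j^\nu)^2\le1/(j+1)$, because $(1-\frac1{2i})^2\le\frac i{i+1}$.

The following lemma drives both theorems. Its weighted Jensen step is the classical device behind Carleman's inequality [13]. Identity (4) is a discrete form of the overshoot law of a stable subordinator [14].

**Lemma 1.** *Let $0<\nu<1$ and $0<\varepsilon\le1$. Put $M=(\nu\varepsilon)^{-1/\nu}$ and $\kappa=\exp(\varepsilon-\pi\cot\pi\nu)$. There are numbers $\omega(n,j)\ge0$, for integers $n,j\ge0$, such that*

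$$\sum_n\omega(n,j)\le\kappa,\qquad\sum_j\omega(n,j)\le\kappa M,\qquad\omega(n,j)\le\frac{\kappa M}{n+j+1},\tag{3}$$

*with the following property. For any $k\ge1$ and reals $y_1,\dots,y_{k-1}$, the sequence $x_t=\sum_{s=1}^{k-1}a^\nu_{t-s}y_s$, $t\in\mathbb Z$, satisfies*

$$e^{x_{k+n}}\le\sum_{j\ge0}\omega(n,j)\,e^{x_{k-1-j}}\qquad\text{for all }n\ge0.$$

*Proof.* Let $U$ have density $\sigma u^{-\nu}/(1+u)$ on $(0,\infty)$, where $\sigma=\sin(\pi\nu)/\pi\le\nu$. The beta integral gives $\mathbb E(1+U)^{-j}=a_j^\nu$. Differentiating $\int_0^\infty u^{-\nu}(1+u)^{-1}du=\pi/\sin\pi\nu$ in $\nu$ gives $\mathbb E\ln U=\pi\cot\pi\nu$.

Consider the negative binomial kernel

$$K_u(n,j)=\binom{n+j}j\frac{u^j}{(1+u)^{n+j+1}}.$$

The binomial series gives

$$\sum_jK_u(n,j)z^j=(1+(1-z)u)^{-n-1},\qquad\sum_jK_u(n,j)=1,\qquad\sum_nK_u(n,j)=\frac1u .$$

For $0\le z<1$, the substitution $v=(1-z)u$ yields

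$$(1-z)^{-\nu}\,\mathbb E(1+(1-z)U)^{-n-1}=\sigma\int_0^\infty\frac{v^{-\nu}\,dv}{(1+v-z)(1+v)^{n+1}}=\sum_{l\ge0}a^\nu_{n+1+l}z^l .$$

Comparing coefficients,

$$a^\nu_{n+1+l}=\sum_{j}\mathbb E[K_U(n,j)]\,a^\nu_{l-j}\qquad(n,l\ge0).\tag{4}$$

Fix $n$, and let $J$ have law $K_U(n,\cdot)$ given $U$. Applying (4) with $l=k-1-s$ shows that $x_{k+n}=\mathbb E\,x_{k-1-J}$.

Put $V=\min\{U,M\}$ and define $\omega(n,j)=\kappa\,\mathbb E[VK_U(n,j)]$. Since $\mathbb P(U>u)\le u^{-\nu}$,

$$\mathbb E\ln\frac UV=\int_M^\infty\mathbb P(U>u)\frac{du}u\le\frac{M^{-\nu}}\nu=\varepsilon .$$

Hence $\kappa e^{\mathbb E\ln V}\ge1$, and Jensen's inequality gives

$$\sum_j\omega(n,j)e^{x_{k-1-j}}=\kappa\,\mathbb Ee^{\ln V+x_{k-1-J}}\ge e^{x_{k+n}}.$$

The first two bounds in (3) follow from $V\le U$ and $V\le M$. The third follows from $V\le MU^\nu$ and

$$\mathbb E[U^\nu K_U(n,j)]=\sigma\binom{n+j}j\int_0^\infty\frac{u^j\,du}{(1+u)^{n+j+2}}=\frac\sigma{n+j+1}.\qquad\square$$

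We use the lemma with the parameters of FALF. Since $\nu=1-\gamma$ and $\gamma\ge G(b+5\varepsilon)$,

$$e^\varepsilon\kappa=e^{2\varepsilon+\pi\cot\pi\gamma}\le\frac{1-\delta}\delta\,e^{-3\varepsilon}.\tag{5}$$

Fix a block of length $\ell\le L$, and write $r_u(\theta)=f_u(\theta)-\bar f_u\in[-1,1]$. Define

$$X_t(\theta)=c\sum_{u=1}^ta^\nu_{t-u}r_u(\theta),\qquad Y_{s,t}(\theta)=c\sum_{u=s+1}^ta^\nu_{t-u}r_u(\theta),\qquad Z_t=\int e^{X_t}d\rho,$$

with $X_t=0$ for $t\le0$. As $\bar f_u$ does not depend on $\theta$, we have $p_t=e^{X_t}\rho/Z_t$. We use this formula for $t=\ell$ as well.

Say that $\theta$ *gains on* $(s,t)$ if $Y_{s,t}(\theta)>\varepsilon/2$. Call a time $s\in\{1,\dots,\ell\}$ *quiet for* $\theta$ if

$$\sum_{t=s+1}^\ell\frac{\mathbb I\{\theta\text{ gains on }(s,t)\}}{t-s}\le\frac\zeta M.$$

**Step 1: particles do not gain.** By the definition of $\bar f_u$, update (3) of Figure 1 preserves the total weight of the tickets. At most $NT^2$ tickets are created, so no weight exceeds $e^\Lambda$.

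Let $\theta$ be a particle returned for $p_s$, and consider its ticket with deadline $t$. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$\frac12\sum_{u=s+1}^ta^\nu_{t-u}r_u(\theta)\le\Lambda+\frac14\sum_{j<T}(a_j^\nu)^2\le\Lambda+\frac14\ln(eT)\le\frac32\Lambda .$$

Thus $Y_{s,t}(\theta)\le3c\Lambda=\varepsilon/2$.

**Step 2: mass at quiet times.** Let $q_s$ be the sampler's law for $p_s$. Fix $s<t$, and put $g=\sum_{u=s+1}^ta^\nu_{t-u}f_u$, which is a deterministic function.

Choose $v$ with $q_s(g>v)\le\xi\le q_s(g\ge v)$. With probability at least $1-e^{-N\xi}\ge1-T^{-3}$, one of the $N$ particles has $g\ge v$. The function $Y_{s,t}$ differs from $cg$ by a constant. By Step 1, every point that gains on $(s,t)$ must then have $g>v$.

A union bound shows that, with probability at least $1-1/T$,

$$q_s(\theta\text{ gains on }(s,t))\le\xi\quad\text{in all blocks and for all }1\le s<t\le\ell.\tag{6}$$

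Assume (6) from now on. Markov's inequality gives $q_s(s\text{ is not quiet})\le\xi M\ln(eT)/\zeta=\zeta$. Consequently,

$$p_s(\theta:\ s\text{ is not quiet for }\theta)\le\delta+\zeta.\tag{7}$$

This also holds for $s=\ell$, which is always quiet.

**Step 3: an inequality for each point.** Fix $\theta$. We claim that

$$\sum_{t\text{ quiet}}e^{X_t}\le e^\varepsilon\kappa\Big[\sum_{u\text{ not quiet}}e^{X_u}+\zeta\sum_{u=1}^\ell e^{X_u}+M\ell\Big],\tag{8}$$

where all times range over $\{1,\dots,\ell\}$.

For quiet $t$, let $k(t)$ be the smallest quiet time $k\le t$ with $Y_{k,t}\le\varepsilon/2$. It exists because $Y_{t,t}=0$. The rounds after $k(t)$ contribute at most $\varepsilon/2$ to $X_t$, and round $k(t)$ contributes at most $c\le\varepsilon/2$. Lemma 1, applied with $y_s=cr_s(\theta)$ for $s<k(t)$, gives

$$e^{X_t}\le e^\varepsilon\sum_{u<k(t)}\omega\big(t-k(t),\,k(t)-1-u\big)\,e^{X_u}.$$

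Sum this over quiet $t$, leaving the factor $e^\varepsilon$ aside. By (3), the terms with $u\le0$ total at most $\kappa M\ell$.

Now fix $u\ge1$ that appears in the sum, and let $s$ be the first quiet time with $s\ge u$. Every $t$ that contributes to the coefficient of $e^{X_u}$ has $k(t)\ge s$. There are two cases.

- If $k(t)=s$, then $u<s$, so $u$ is not quiet. These $t$ contribute at most $\sum_n\omega(n,s-1-u)\le\kappa$.
- If $k(t)>s$, then $\theta$ gains on $(s,t)$, by minimality of $k(t)$. Each such $t$ contributes at most $\kappa M/(t-u)\le\kappa M/(t-s)$. Since $s$ is quiet, their total is at most $\kappa\zeta$.

This proves (8).

**Step 4: the partition functions are small.** Let $S=\sum_{t=1}^\ell Z_t$. Integrate (8) against $\rho$, and apply (5) and (7):

$$(1-\delta-\zeta)S\le\frac{1-\delta}\delta\,e^{-3\varepsilon}\big[(\delta+2\zeta)S+M\ell\big].$$

By the choice of $\zeta$, we have $1-\delta-\zeta\ge(1-\delta)(1-\varepsilon/2)$ and $\delta+2\zeta\le\delta(1+\varepsilon)$. Also $e^{-3\varepsilon}(1+\varepsilon)\le e^{-2\varepsilon}\le1-\varepsilon$. Therefore

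$$S\le\frac{2M\ell}{\varepsilon\delta}\le\frac{MT}\zeta\le e^\Lambda .$$

**Step 5: regret.** By (2),

$$\eta\sum_{u=1}^\ell r_u=\sum_{t=1}^\ell\frac{a^\gamma_{\ell-t}}{(eL)^\gamma}X_t,$$

and the right side is a convex combination of $0,X_1,\dots,X_\ell$. By convexity,

$$\int e^{\eta\sum_ur_u}d\rho\le\max\{1,S\}\le e^\Lambda.$$

Return to global time, and let $\bar R(\theta)=F_T(\theta)-\sum_t\bar f_t$. By the definition of $\rho$, the integrals above telescope when multiplied over the blocks. This gives

$$\int e^{\eta\bar R}d\mu\le e^{\Lambda\lceil T/L\rceil}.$$

On a ball of radius $1/(\lambda T)$ around $\theta$, we have $\bar R\ge\bar R(\theta)-1$. Assumption A1 then yields

$$\sup_\theta\bar R(\theta)\le1+\frac{H+\Lambda\lceil T/L\rceil}\eta\le1+\frac{12\Lambda(H+\Lambda)(eL)^\gamma}\varepsilon .$$

If $T\Lambda<H+\Lambda$, the right side of (1) exceeds $T$ and there is nothing to prove. Otherwise $L\le2T\Lambda/(H+\Lambda)$. We have $\mathbb ER_T=\mathbb E\sup_\theta\bar R(\theta)$, and the failure of (6) adds at most $1$ to this expectation. Since $24e<66$, we obtain (1).

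For (i), we may assume $\delta\ge1/4$ and take $\varepsilon=-b/5$, so that $\gamma=1/2$. For (ii), take $\varepsilon=1/(2\ln T)$, so that $\gamma_\delta\le\gamma\le\gamma_\delta+1/\ln T$, while $\nu\ge1-G(b+5/2)>0$. In both cases take the smallest admissible $N$, for which $\Lambda=O_\delta(\ln T)$. $\square$

**Proof of Remark 2.** Only (6) used the fact that the rewards are fixed in advance. Condition on the opponent's randomness, and generate each particle from its law and an independent seed.

Fix a list of $T$ particle indices, and consider the run in which these particles are played regardless of the tickets. In that run, the rewards and all the laws $q_s$ depend only on the listed seeds. Given those seeds, at least $N-T$ particles of each batch remain independent with law $q_s$. So (6) fails in that run with probability at most $T^2e^{-(N-T)\xi}$.

The actual run coincides with one of at most $(NT)^T$ such runs. Hence (6) fails with probability at most $1/T$. $\square$

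## B Proof of Theorem 2

In each part we draw the instance at random and bound the average regret. Some fixed instance then satisfies the bound. Unused rounds have zero reward.

**Part (i).** Use $m=\min\{d,T\}$ stages of $\lfloor T/m\rfloor$ rounds. In stage $i$, let $f_t(\theta)=\frac12+\sigma_t(\theta^{(i)}-\frac12)$, where $\theta^{(i)}$ is the $i$-th coordinate and the $\sigma_t$ are independent uniform signs. The learner earns $1/2$ per round in expectation. By Khintchine's inequality, the best point earns at least $\frac m2\sqrt{\lfloor T/m\rfloor/2}\ge\frac14\sqrt{mT}$ more.

**Part (ii).** In this appendix, set

$$L=\lfloor T/D\rfloor,\qquad n=2^{d_0}\ge512Q^3,\qquad\varepsilon=1/\ln T,\qquad\gamma=G(b-2\varepsilon).$$

Since $b\ge0$, we have $\gamma\ge G(-2)>1/4$. We apply Lemma 1 with $\nu=\gamma$. Then $\kappa=e^{b-\varepsilon}$ and $M\le(4\ln T)^4$, so that $n-L\ge ML$.

*The rewards.* Form $D$ disjoint groups of $d_0$ coordinates. In each group, divide $[0,1]^{d_0}$ into $n$ cubic cells of side $1/2$. Label the cells by a uniformly random bijection onto $\{L-n+1,\dots,L\}$, independently across groups.

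Let $\phi(z)\in[0,1/4]$ be the distance from $z$ to the boundary of its cell. There are $D$ stages of $L$ rounds. In round $u$ of stage $i$, the reward is

$$\phi(z)\,a^\gamma_{k-u},$$

where $z$ is the $i$-th group of coordinates and $k$ is the label of its cell. This function is $1$-Lipschitz, because $\phi$ vanishes on cell boundaries. By (2), the point lying at the centre of the cell labelled $L$ in every group earns at least $DL^\gamma/4$.

*The sampler.* Consider a request of length $t$, and let $t_i$ be the number of rounds of stage $i$ among the first $t$. Call a label $k$ of group $i$ *withheld* if $k>t_i$. The sampler draws from the target conditioned on no label being withheld. Its error equals the target probability that some label is withheld.

The target is a product over the groups. In group $i$, condition on the position of $z$ within its cell. Label $k$ then has weight $e^{x_k}$, where

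$$x_k=\sum_{u\le t_i}a^\gamma_{k-u}\,\phi(z)h_u$$

and the $h_u$ are the coefficients of that stage. Lemma 1 and (3) give

$$\sum_{k=t_i+1}^Le^{x_k}\le\kappa\Big(\sum_{k=1}^{t_i}e^{x_k}+ML\Big)\le\kappa\sum_{k=L-n+1}^{t_i}e^{x_k}.$$

So the label is not withheld with probability at least $1/(1+\kappa)$.

At most one group has $0<t_i<L$. A group with $t_i=L$ withholds nothing, and a group with $t_i=0$ withholds mass $L/n$. The probability that nothing is withheld is therefore at least

$$\frac{1-T/n}{1+e^{b-\varepsilon}}\ge\frac1{1+e^b}=1-\delta,$$

where we used $T/n\le\varepsilon/4\le\delta(1-e^{-\varepsilon})$. We have thus defined a $\delta$-sampler.

*The learner's reward.* Reveal to the learner the labels of all cells that it evaluates, plays or receives from the sampler. The sampler can be run by first drawing labels and positions, whose law does not involve the bijections, and then looking up the cells. Hence, given everything revealed, the remaining labels are uniformly assigned to the remaining cells.

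To earn anything in round $u$ of a stage, the learner must play a label $k\ge u$ in that stage's group. Such a label was withheld in all earlier calls, so the learner must have been the first to touch its cell.

The learner touches at most $QD$ new cells. Each has a positive label with conditional probability at most $L/(n-Q)$. Its expected total reward is thus at most

$$\frac T4\cdot\frac{QDL}{n-Q}<\frac1{2000}.\tag{9}$$

Finally, $\gamma\ge\gamma_\delta-2\varepsilon/\pi^2$ and $T/(2D)\le L\le T$. It follows that

$$\mathbb ER_T\ge\frac{DL^\gamma}5\ge\frac{e^{-2/\pi^2}}{10}D^{1-\gamma_\delta}T^{\gamma_\delta}\ge\frac1{13}D^{1-\gamma_\delta}T^{\gamma_\delta}.$$

**Part (iii).** Use the same construction with one group and $L=T$. For $k\ge1$, replace $a^\gamma_{k-u}$ by the length of $[u-1,u]\cap[(1-\delta)k,k]$. Labels $k\le0$ earn nothing. As before, label $k$ earns nothing after round $k$. The centre of the cell labelled $T$ earns $\delta T/4$.

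Consider a request of length $t$ with common coefficient $h\ge0$, and fix the position within the cell. The function

$$\psi(y)=\exp\big(h\,\phi(z)\max\{\delta t-y,0\}\big)$$

is nonincreasing. Label $t+j$ has weight $\psi((1-\delta)j)$, and label $t-j$ has weight $\psi(\delta j)$.

The withheld labels therefore have total weight at most $\frac1{1-\delta}\int_0^T\psi$. Since $\delta(n-T)\ge T$, the other labels have total weight at least $\frac1\delta\int_0^T\psi$. The withheld mass is at most $\delta$, so the conditioned sampler is again a $\delta$-sampler. Bound (9) applies unchanged, and

$$\mathbb ER_T\ge\frac{\delta T}4-\frac1{2000}\ge\frac{\delta T}5.\qquad\square$$
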